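# A short proof of the error bounds for function and derivative approximation by shallow neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Lu bounded the Sobolev error of Tikhonov-regularized shallow ReLU$^k$ networks on the unit cube for three penalties: the extended Barron norm, the variation norm and the Radon-BV seminorm. We give one short proof of all three bounds. Modulo polynomials, every neuron can be taken to vanish at the center of the cube. This gives a single Sobolev embedding, and the same embedding applied on small subcubes gives the required stability estimate. No Sobolev interpolation theorem is invoked. The constants in both estimates are independent of the dimension, so the error bounds obtained are also stronger than the original ones.

## 1. Introduction

We consider the recovery of a function $f$ on $\Omega=(0,1)^d$, together with its derivatives, from a measurement $f^\delta$ satisfying

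$$\|f-f^\delta\|_{L^2(\Omega)}\le\delta. \tag{1.1}$$

The approximants are built from neurons $\sigma_k(w\cdot x+b)$, where $\sigma_k(t)=(\max\{0,t\})^k$ and $k\ge1$ is an integer. Since differentiation is ill-posed, one minimizes a Tikhonov functional

$$\|g-f^\delta\|_{L^2(\Omega)}^2+\lambda\,\mathcal P(g)^2. \tag{1.2}$$

Burger and Neubauer [3] analyzed such schemes for networks with a Sobolev penalty. Li, Lu, Mathé and Pereverzev [9] took $\mathcal P$ to be an extended Barron cost of the network parameters. Li and Lu [8] added the variation norm and the Radon-BV seminorm, and traced the dependence on $d$. More recently, Lu and Zhang [11] treated more general activation functions.

The main result of [8] consists of three bounds for the error $\|f-g\|_{H^m(\Omega)}$, $0\le m\le k$. The table compares them with the bounds proved here, for the same schemes and parameter choices. We write $\theta=1-m/k$ and omit constants that depend only on $k$ and the norms of $f$.

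| Penalty | Bound in [8] | Bound proved here |
|---|---|---|
| Extended Barron, [8, Thm. 5.2] | $d^{\frac m2+c(k,m)}(\delta+n^{-1/2})^\theta$ | $(\delta+n^{-1/2})^\theta$ |
| Variation, [8, Thm. 5.3] | $d^{\frac m2+c(k,m)}(\delta+d^{k/2}n^{-1/2})^\theta$ | $d^{\frac m2}(\delta+d^{k/2}n^{-1/2})^\theta$ |
| Radon-BV, [8, Thm. 5.4] | $d^{\frac m2+c(k,m)}\,\Gamma(d)^{\frac mk}(\delta+\sqrt\varepsilon)^\theta$ | $(\delta+\sqrt\varepsilon)^\theta$ |

Here $n$ is the number of neurons and $\varepsilon$ is a minimization tolerance. In the last row $\delta$ and $\varepsilon$ are small, as in [8]. The exponent $c(k,m)\ge0$ is not computed in [8]. The factor $\Gamma(d)=1+2^kd^{k/2}M(d)+k!M(d)$ contains a norm-equivalence constant $M(d)$ for which [8] has no upper bound.

The proof in [8] establishes a separate Sobolev embedding for each penalty. It then follows $d$ through the proof of the Sobolev interpolation inequality on domains with the cone property. That step is written out for $m=1$, $k=2$, and the general case is referred to an induction in [1].

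We replace the three embeddings and the interpolation theorem by one inequality,

$$\|u\|_{H^k(\Omega)}\le C\big(\|u\|_{L^2(\Omega)}+[u]\big), \tag{1.3}$$

where $[u]$ is the $\ell^1$ cost of the outer weights, with biases and polynomial terms left free. Restricting $u$ to a subcube of side $h$ and rescaling multiplies this cost by at most $h^k$. For this reason (1.3) implies its own multiplicative form, for all $m$ at once.

The individual devices have precedents.

- Subdivision is a classical route to interpolation inequalities [12].
- Siegel and Xu [15] split off a polynomial and control it by the $L^2$ norm, with a constant depending on $d$.
- Lemma 3.2 is a weak form of a dimension-free Markov inequality. Kosov [6, Thm. 1.4] proves a version sharp in the degree, and product orthogonal expansions are used for such inequalities in [6, 7]. We include a direct proof.
- Lemma 4.1 is Maurey's sampling argument [14, 2].
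- The final Tikhonov comparison is standard [4] and is the one used in [8, 9].

Our contribution is to prove (1.3) uniformly in $d$ by reflecting neurons, and to observe that rescaling then gives all the derivative estimates.

Section 2 recalls the three (semi)norms and Section 3 proves (1.3). Section 4 contains the sampling lemma. The error bounds are proved in Section 5.

## 2. Overview of the network norms

Throughout, $k,d,n\ge1$ are integers and functions are real-valued. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and, as in [8],

$$\|u\|_{H^m}^2=\sum_{|\alpha|\le m}\|\partial^\alpha u\|^2 .$$

The space of polynomials of total degree at most $k$ is $\mathscr P_k$. **The constants $C,C_1,C_2,\dots$ depend only on $k$.**

### 2.1. Extended Barron norm

Following [5, 9], set

$$\|f\|_{B_1^k}=\inf_\rho\int|a|\,(\|w\|_1+|b|)^k\,\mathrm d\rho(a,w,b).$$

The infimum runs over probability measures $\rho$ with $f(x)=\int a\,\sigma_k(w\cdot x+b)\,\mathrm d\rho$ on $\Omega$.

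### 2.2. Variation norm

For a bounded dictionary $\mathbb D\subset L^2(\Omega)$, set

$$\|f\|_{\mathbb D}=\inf\{c>0:\ f/c\in\overline{\operatorname{conv}}(\pm\mathbb D)\},$$

with closure in $L^2(\Omega)$. We use the dictionaries

$$\mathbb P_k=\{\sigma_k(w\cdot x+b):\|w\|_2=1,\ |b|\le\sqrt d\},\qquad \mathbb B=\{\sigma_k(w\cdot x+b):\|w\|_1+|b|=1\}.$$

The variation norm of [8] is $\|\cdot\|_{\mathbb P_k}$. Both dictionaries are compact, being continuous images of compact parameter sets. On $\Omega$ we have $|w\cdot x+b|\le2\sqrt d$ for the first and $|w\cdot x+b|\le1$ for the second. Hence

$$\|f\|\le\kappa\|f\|_{\mathbb D},\qquad\text{with }\kappa=2^kd^{k/2}\text{ if }\mathbb D=\mathbb P_k,\text{ and any }\kappa\ge1\text{ if }\mathbb D=\mathbb B. \tag{2.1}$$

### 2.3. Radon-BV seminorm

Let $\mathcal R_{k+1}=\frac1{2(2\pi)^{d-1}}\partial_t^{k+1}\Lambda^{d-1}\mathscr R$, where $\mathscr R$ is the Radon transform and $\Lambda^{d-1}$ is the ramp filter [13]. The space $\mathcal F_{k+1}(\Omega)$ consists of the restrictions to $\Omega$ of functions $F$ on $\mathbb R^d$, of growth $O((1+\|x\|_2)^k)$, for which $\mathcal R_{k+1}F$ is a finite measure. Its seminorm is

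$$|f|_{\mathcal F_{k+1}(\Omega)}=\frac1{k!}\inf_{F|_\Omega=f}\|\mathcal R_{k+1}F\|_{\mathcal M}.$$

We use only the following published description of this seminorm in terms of neurons, on which [8] also relies. Let $\mathbb P_k'$ be defined like $\mathbb P_k$, but with $|b|\le c$ for some fixed $c>\sqrt d$. By [15, Thm. 2], which rests on [13, Thm. 22],

$$|f|_{\mathcal F_{k+1}(\Omega)}=\inf_{p\in\mathscr P_k}\|f+p\|_{\mathbb P_k'}. \tag{2.2}$$

This identity is needed only for the Radon-BV penalty.

## 3. Relationships among the norms

### 3.1. A common lower bound for the network norms

A *network of cost at most $A$* is a finite sum

$$p(x)+\sum_i a_i\,\sigma_k(w_i\cdot x+b_i),\qquad p\in\mathscr P_k,\quad\|w_i\|_2\le1,\quad b_i\in\mathbb R,\quad\sum_i|a_i|\le A. \tag{3.1}$$

For $u\in L^2(\Omega)$, let $[u]\in[0,\infty]$ be the infimum of those $A$ for which $u$ is an $L^2$ limit of networks of cost at most $A$. This functional is subadditive and absolutely homogeneous, and it vanishes on $\mathscr P_k$.

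**Lemma 3.1.** *Whenever the right-hand sides are finite,*

$$[u]\le\|u\|_{\mathbb B}\le\|u\|_{B_1^k},\qquad[u]\le\|u\|_{\mathbb P_k},\qquad[u]\le|u|_{\mathcal F_{k+1}(\Omega)}.$$

*Proof.* All neurons in $\mathbb B$, $\mathbb P_k$ and $\mathbb P_k'$ have $\|w\|_2\le1$, so $[u]\le\|u\|_{\mathbb D}$ for these three dictionaries. The last inequality then follows from (2.2).

It remains to compare $\|u\|_{\mathbb B}$ with $\|u\|_{B_1^k}$. Let $\rho$ represent $u\ne0$, with $S=\int|a|(\|w\|_1+|b|)^k\,\mathrm d\rho<\infty$. By homogeneity of $\sigma_k$, the function $u/S$ is an average of elements of $\pm\mathbb B$ under the probability measure $S^{-1}|a|(\|w\|_1+|b|)^k\,\mathrm d\rho$. It therefore lies in their closed convex hull, and $\|u\|_{\mathbb B}\le S$. ∎

### 3.2. Relationship to the Sobolev norm

We first treat the polynomial part of (3.1).

**Lemma 3.2.** *Every $p\in\mathscr P_k$ satisfies $\|p\|_{H^k}\le C_1\|p\|$.*

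*Proof.* For polynomials of any degree, put $\langle p,q\rangle_*=\sum_\alpha\int_\Omega\partial^\alpha p\,\partial^\alpha q$, summed over all multi-indices. On $\mathscr P_k$ this is the $H^k$ inner product.

In one variable, the constant $1$ is orthogonal to the mean-zero polynomials both in $L^2(0,1)$ and for $\langle\cdot,\cdot\rangle_*$. By the spectral theorem, the univariate polynomials of degree at most $k$ thus have an $L^2$-orthonormal basis $e_0=1,e_1,\dots,e_k$ that is also $*$-orthogonal. Put $K=\max_j\|e_j\|_*$, and note that $\|e_0\|_*=1$.

Both inner products factor over the variables. So the products $e_\nu(x)=\prod_ie_{\nu_i}(x_i)$ are $L^2$-orthonormal and $*$-orthogonal, with $\|e_\nu\|_*=\prod_i\|e_{\nu_i}\|_*$. Each monomial of $p$ involves at most $k$ variables. Hence $p=\sum c_\nu e_\nu$, where every $\nu$ in the sum has at most $k$ nonzero entries. It follows that

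$$\|p\|_{H^k}^2=\sum c_\nu^2\|e_\nu\|_*^2\le K^{2k}\|p\|^2. \qquad ∎$$

**Theorem 3.3.** *If $[u]<\infty$, then $u\in H^k(\Omega)$ and*

$$\|u\|_{H^k}\le C_3\big(\|u\|+[u]\big).$$

*Proof.* First let $u$ be a network (3.1). Put $y=x-(\frac12,\dots,\frac12)$ and write each neuron as $\phi=\sigma_k(w\cdot y+\beta)$. The identity

$$\sigma_k(t)=t^k-(-1)^k\sigma_k(-t)$$

lets us replace $(w,\beta)$ by $(-w,-\beta)$, changing $p$ but not the cost. We may therefore assume that $\beta\le0$ for every neuron.

Let $\sigma_0=\mathbf 1_{(0,\infty)}$. For $0\le j\le k$ and all real $t$ we have $\sigma_j(t)^2\le(2k)!\,e^t$. Since $\beta\le0$, this gives, for $|\alpha|\le k$,

$$|\partial^\alpha\phi|^2=\Big(\frac{k!}{(k-|\alpha|)!}\,w^\alpha\,\sigma_{k-|\alpha|}(w\cdot y+\beta)\Big)^2\le(k!)^2(2k)!\;w^{2\alpha}e^{w\cdot y}.$$

The multinomial theorem and the inequality $\cosh s\le e^{s^2/2}$ give

$$\sum_{|\alpha|=j}w^{2\alpha}\le\|w\|_2^{2j}\le1,\qquad\int_\Omega e^{w\cdot y}\,\mathrm dx=\prod_{i=1}^d\int_{-1/2}^{1/2}\cosh(w_it)\,\mathrm dt\le e^{\|w\|_2^2/8}<2.$$

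Thus $\|\phi\|_{H^k}^2\le2(k+1)(k!)^2(2k)!=:C_2^2$, and so $\|u-p\|_{H^k}\le C_2A$. In particular $\|p\|\le\|u\|+C_2A$. By Lemma 3.2,

$$\|u\|_{H^k}\le C_1\|p\|+C_2A\le C_1\|u\|+(C_1+1)C_2A. \tag{3.2}$$

For general $u$ and $A>[u]$, take networks of cost at most $A$ that converge to $u$ in $L^2$. By (3.2) they are bounded in $H^k$, so a subsequence converges weakly in $H^k$, necessarily to $u$. Weak lower semicontinuity of the norm gives (3.2) for $u$. Now let $A\downarrow[u]$. ∎

**Remark 3.4.** By Lemma 3.1 and (2.1), Theorem 3.3 contains all three embeddings of [8, Section 3.3]:

$$\|f\|_{H^k}\le C\|f\|_{B_1^k},\qquad\|f\|_{H^k}\le Cd^{k/2}\|f\|_{\mathbb P_k},\qquad\|f\|_{H^k}\le C\big(\|f\|+|f|_{\mathcal F_{k+1}(\Omega)}\big).$$

The first and third constants are now independent of $d$.

## 4. The approximation property

**Lemma 4.1** (Maurey). *Let $\mathbb D$ and $\kappa$ be as in (2.1), let $R>0$, and suppose $\|f\|_{\mathbb D}\le R$. Then there are $\phi_1,\dots,\phi_n\in\mathbb D$ and $c\in\mathbb R^n$ with*

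$$\|c\|_1\le R,\qquad\Big\|f-\sum_{i=1}^nc_i\phi_i\Big\|\le\kappa Rn^{-1/2}.$$

*Proof.* The $n$-term sums with $\|c\|_1\le R$ form a compact set $\Sigma$. The distance from $f$ to $\Sigma$ is attained and is continuous in $f$, so it suffices to bound it for $f\in R\operatorname{conv}(\pm\mathbb D)$.

Such an $f$ equals $\mathbb EX$ for a random variable $X$ taking finitely many values in $\pm R\,\mathbb D$. The mean $\bar X$ of $n$ independent copies of $X$ lies in $\Sigma$, and

$$\mathbb E\|f-\bar X\|^2=\frac{\mathbb E\|X\|^2-\|f\|^2}{n}\le\frac{\kappa^2R^2}{n}.$$

Some realization of $\bar X$ therefore satisfies the bound. ∎

## 5. Regularization and error bound analysis

The stability estimate we need is Theorem 3.3 applied on subcubes.

**Lemma 5.1.** *If $u\neq0$, $[u]<\infty$ and $0\le m\le k$, then*

$$\|u\|_{H^m}\le C_4\,\|u\|^{1-\frac mk}\big(\|u\|+[u]\big)^{\frac mk}.$$

*Proof.* Let $N\ge1$ be an integer and $h=1/N$. Divide $\Omega$, up to a null set, into $N^d$ cubes $z+h\Omega$. Put $u_z(x)=u(z+hx)$ for $x\in\Omega$. The map $u\mapsto u_z$ is continuous on $L^2(\Omega)$ and preserves $\mathscr P_k$. Also,

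$$\sigma_k\big(w\cdot(z+hx)+b\big)=h^k\,\sigma_k\Big(w\cdot x+\frac{w\cdot z+b}h\Big).$$

Hence $[u_z]\le h^k[u]$.

By Theorem 3.3, $u\in H^k(\Omega)$. A change of variables gives $h^d\sum_z\|\partial^\alpha u_z\|^2=h^{2|\alpha|}\|\partial^\alpha u\|^2$ for $|\alpha|\le k$. Applying Theorem 3.3 to each $u_z$, we obtain

$$h^{2m}\|u\|_{H^m}^2\le h^d\sum_z\|u_z\|_{H^k}^2\le2C_3^2\big(\|u\|^2+h^{2k}[u]^2\big).$$

Let $t=(1+[u]/\|u\|)^{1/k}\ge1$ and choose $N=\lceil t\rceil\le2t$. Then $h^k[u]\le\|u\|$, so $\|u\|_{H^m}\le2C_3(2t)^m\|u\|$. This is the claim, with $C_4=2^{k+1}C_3$. ∎

### 5.1. Regularization with the three penalties

The schemes of [8] are the following instances of (1.2). In each, $R>0$ bounds the relevant (semi)norm of $f$, and the regularization parameter is chosen by

$$\sqrt\lambda\,R=\eta. \tag{5.1}$$

**(a) Extended Barron penalty.** Let $\|f\|_{B_1^k}\le R$, $\kappa\ge1$ and $\eta=\delta+\kappa Rn^{-1/2}$. Minimize (1.2) over the parameters of

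$$g=\frac1n\sum_{i=1}^na_i\sigma_k(w_i\cdot x+b_i),\qquad\text{with}\quad\mathcal P=\frac1n\sum_{i=1}^n|a_i|(\|w_i\|_1+|b_i|)^k.$$

**(b) Variation penalty.** Let $\|f\|_{\mathbb P_k}\le R$, $\kappa=2^kd^{k/2}$ and $\eta=\delta+\kappa Rn^{-1/2}$. Minimize (1.2) over

$$g=\sum_{i=1}^nc_i\phi_i,\quad\phi_i\in\mathbb P_k,\qquad\text{with}\quad\mathcal P=\|c\|_1.$$

**(c) Radon-BV penalty.** Let $|f|_{\mathcal F_{k+1}(\Omega)}\le R$, $\varepsilon>0$ and $\eta=\delta+\sqrt\varepsilon$. With $\mathcal P(g)=|g|_{\mathcal F_{k+1}(\Omega)}$, take any $g\in\mathcal F_{k+1}(\Omega)$ at which (1.2) is within $\varepsilon$ of its infimum over that space.

**Theorem 5.2.** *Assume (1.1) and (5.1). In each of the cases (a), (b), (c) a solution $g$ exists. Every solution satisfies, for all integers $0\le m\le k$,*

$$\|f-g\|_{H^m}\le C\,\eta^{1-\frac mk}(R+\eta)^{\frac mk}. \tag{5.2}$$

*In cases (a) and (b) it also satisfies*

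$$\|f-g\|_{H^m}\le C\,\eta^{1-\frac mk}(\kappa R)^{\frac mk}. \tag{5.3}$$

*Proof.* In case (a), normalize each neuron and put $c_i=a_i(\|w_i\|_1+|b_i|)^k/n$. A neuron with $(w_i,b_i)=0$ contributes to neither $g$ nor $\mathcal P$ and corresponds to $c_i=0$. Cases (a) and (b) then both ask to minimize

$$J(c,\phi)=\Big\|\sum_{i=1}^nc_i\phi_i-f^\delta\Big\|^2+\lambda\|c\|_1^2\qquad\text{over }\mathbb R^n\times\mathbb D^n,$$

with $\mathbb D=\mathbb B$ and $\mathbb D=\mathbb P_k$ respectively. The minimum is attained, because $J$ is continuous, $\mathbb D$ is compact and $J\ge\lambda\|c\|_1^2$ with $\lambda>0$. In both cases $\|f\|_{\mathbb D}\le R$, using Lemma 3.1 for (a). Testing with the network of Lemma 4.1 gives

$$\min J\le(\delta+\kappa Rn^{-1/2})^2+\lambda R^2=2\eta^2.$$

In case (c), $g$ exists by the definition of an infimum. Testing with $f$ shows that the value of (1.2) at $g$ is at most $\delta^2+\lambda R^2+\varepsilon\le2\eta^2$.

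In all three cases, therefore, $\|g-f^\delta\|\le2\eta$ and $\mathcal P(g)\le2R$. By (1.1) and Lemma 3.1, the error $u=f-g$ satisfies

$$\|u\|\le3\eta,\qquad[u]\le3R.$$

We may assume $u\ne0$, and Lemma 5.1 gives (5.2).

In cases (a) and (b), (2.1) also gives $\|u\|\le\kappa\|u\|_{\mathbb D}\le3\kappa R$. Hence $\|u\|+[u]\le6\kappa R$, and Lemma 5.1 gives (5.3). ∎

### 5.2. Discussion of the error bounds

To recover the statements of [8], take $R$ equal to the relevant (semi)norm of $f$. As in [8], it must be nonzero for (5.1) to define $\lambda$. The implied constants below depend only on $k$ and $R$.

1. In (a), take $\kappa$ to be the constant $C(k)$ in the parameter rule of [8]. That constant satisfies $\|v\|\le C(k)\|v\|_{B_1^k}$ for all $v$, so $C(k)\ge1$ by the choice $v=1$. Then (5.3) gives
$$\|f-g\|_{H^m}=O\big((\delta+n^{-1/2})^{\frac{k-m}k}\big).$$
This proves [8, Theorem 5.2] without the factor $d^{m/2+c(k,m)}$.

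2. In (b), $\kappa^{m/k}=2^md^{m/2}$, so (5.3) gives
$$\|f-g\|_{H^m}=O\big(d^{\frac m2}(\delta+d^{k/2}n^{-1/2})^{\frac{k-m}k}\big).$$
This proves [8, Theorem 5.3], including the existence of a minimizer, without the factor $d^{c(k,m)}$. By (5.2), the factor $d^{m/2}$ can also be dropped whenever $\delta+d^{k/2}n^{-1/2}\le1$.

3. In (c), for $\delta,\varepsilon\le1$, (5.2) gives
$$\|f-g\|_{H^m}=O\big((\delta+\sqrt\varepsilon)^{\frac{k-m}k}\big).$$
This proves [8, Theorem 5.4] with no power of $d$ and no $M(d)$. Smallness of $\delta$ and $\varepsilon$ is a standing assumption in [8]. Without it, (5.2) still holds and contributes an extra term $O(\delta+\sqrt\varepsilon)$, which also appears in the last estimate of the proof in [8].

The Hölder exponent $(k-m)/k$ is that of [8], and we do not claim that it is optimal. For fixed $d$, the variation space is known to embed in $H^s(\Omega)$ for every $s<k+\frac12$; see [10, Cor. 2.4].

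## 6. Conclusion

The three error bounds of Li and Lu follow from one embedding, its rescaling to subcubes, and Maurey's lemma. The argument works because the network cost is taken modulo polynomials and with unrestricted biases. Reflecting a neuron then leaves the cost unchanged, and passing to a cube of side $h$ multiplies it by at most $h^k$. For the extended Barron and Radon-BV penalties, the resulting bounds for the function and its derivatives are independent of the dimension.
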